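# A Tight Lower Bound for Reward-Blind Backup Orders on Gridworlds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reverse Value Iteration (RVI) orders backups by traversing the state space outward from the terminal states. We show that on deterministic gridworlds no other traversal improves its worst case by more than a constant factor. Take a square grid with $N$ cells, one terminal state, positive rewards and zero initial values. Let $L\le N$ be large and $\gamma\ge 1-1/(2L)$. Every backup order chosen independently of the rewards, even at random, needs $\Omega(L\min\{N,L^2\})$ backups in the worst case to approximate the values of the states whose optimal paths have at most $L$ moves. RVI matches this bound. For the whole value function the answer is $\Theta(N^2)$, although $N-1$ well-chosen backups always suffice. If $\gamma\ge 1-1/N^2$, the bound persists when backups that would change a value by less than $(1-\gamma)/4$ may be skipped for free. The same construction shows that non-adaptive shortest path algorithms need $\Omega(N^2)$ relaxations on the planar grid. The best earlier bound we know of, for any sparse graph, is $\Omega(N^2/\log N)$.

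## 1. INTRODUCTION

Many methods in reinforcement learning and planning compute a value function by repeated Bellman backups. How many backups they need depends heavily on the order. In a deterministic problem whose optimal paths all terminate, one backup per state is enough if each state comes after its optimal successor. Standard value iteration may instead need a number of sweeps proportional to the number of states.

Zang, Irani and Isbell [15] proposed to narrow this gap with a systematic traversal. Their algorithm, RVI, backs up the states that can terminate in one step, then those that can terminate in two steps, and so on. It omits a state when none of its children has changed. They report large speedups on gridworlds with uniform rewards, and estimate that on a deterministic gridworld the speedup is about the radius of the world. They attribute the savings to better ordering, to early stopping of propagation, and to ignoring states beyond the horizon.

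How much could the best traversal guarantee for arbitrary rewards? Gridworlds look like a promising case. They have small separators, and an optimal path cannot cross itself, so one might expect some recursive or randomized sweep to beat value iteration by a polynomial factor.

We show that no such sweep exists. Call an order *blind* if it does not depend on the rewards. On an $N$-cell gridworld with horizon $L\le N$ and discount factor $\gamma\ge1-1/(2L)$, the best blind order uses $\Theta(L\min\{N,L^2\})$ backups in the worst case, and the horizon order attains this (Theorem 2). Once $L\ge\sqrt N$, this is within a constant factor of the $NL$ backups of value iteration. For $\gamma\ge1-1/N^2$, skipping backups with negligible effect does not help either.

The main step is combinatorial. We construct a random simple path in the grid that any fixed sequence of $cN^2$ cells is unlikely to contain as a subsequence (Theorem 1). This also answers Eppstein's question [4] on non-adaptive shortest paths in sparse graphs, and shows that the ordinary grid is already a worst case.

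Section 2 reviews earlier work and Section 3 fixes the model. Section 4 constructs the path and Section 5 proves that it is hard to follow. Section 6 derives the bounds on backups, and Section 7 discusses what they say about RVI.

## 2. RELATED WORK

Backward traversals related to RVI appear in the backward value iteration of Dai and Hansen [3] and in topological experience replay [6]. A different line of work chooses backups from the current values. It includes prioritized sweeping [11], its Dijkstra-like variants [10], and partitioned solvers [14]. Our lower bound does not apply to these value-driven methods.

The closest results concern non-adaptive versions of the Bellman–Ford algorithm. Eppstein [4] constructed graphs with $N$ vertices and $O(N)$ edges that require $\Omega(N^2/\log N)$ relaxations, and asked whether the logarithm can be removed. His graphs contain non-blocking switching networks. Hu and Kozma [7] found the sharp deterministic constant for complete graphs, and list the sparse case as open. Atalig et al. [1] extended Eppstein's bounds to certain adaptive algorithms. We know of no comparable lower bound for planar graphs, where unrestricted algorithms run in nearly linear time even with negative weights [9].

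We borrow three ideas. Hu and Kozma [7] recursively compose gadgets that a path can traverse in any order. Their composition uses crossing wires and loses a factor of about two per level. Our non-crossing routing is a grid version of the method of Pach and Wenger [12] for drawing a path through points in a prescribed order. Our choice of scale uses the energy increment argument familiar from the regularity lemma [13]. The new ingredient is a planar composition at a random scale that loses only a factor $1-o(1)$ per level, even against randomized orders.

## 3. PROBLEM STATEMENT AND NOTATION

A *gridworld* has $N=n^2$ states, the cells of an $n\times n$ board. One cell $z$ is terminal and has value zero. From any other cell $s$ the agent may move deterministically to any of the at most four adjacent cells $s'$, receiving reward $r(s,s')$. The discount factor is $\gamma<1$. As in [15], these rewards are strictly positive, all optimal paths end at $z$, and values are initialized to zero. Optimal paths are then simple, since an optimal cycle could be repeated forever.

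A *backup* of $s\ne z$ sets
$$V(s)\leftarrow\max_{s'}\,\bigl(r(s,s')+\gamma V(s')\bigr).$$
This operation is monotone and rewards are positive, so values never decrease and never exceed $V^*$.

A state is *$L$-near* if it has an optimal path with at most $L$ moves. Every state is $N$-near.

A *blind order* is a finite or infinite sequence of cells. It may depend on $n,z,L,\gamma$ and on random bits, but not on the rewards. Its *plain run* backs up every entry. A *pruned run* may skip any entry whose backup would change the value by less than $(1-\gamma)/4$. It may use any information to decide which of these entries to skip. This threshold is the usual one, since Bellman residuals below $(1-\gamma)/4$ certify errors below $1/4$.

The *cost* of a run is the number of backups it executes until every $L$-near state has error less than $1/4$. Skipped entries are free. If this accuracy is never reached, the cost is infinite.

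A sequence *contains* a path if the cells of the path occur in it in order, not necessarily consecutively. The *leftmost matching* matches each cell of the path to its first occurrence after the previous match. It succeeds whenever the sequence contains the path.

A rectangle of cells is *balanced* if its side lengths $a\le b$ satisfy $2\le a\le b\le a^2$. In Sections 4 and 5, $N=ab$ denotes its area.

## 4. A RANDOM PATH THROUGH THE GRID

We start with the intuition. Cut a rectangle into $m$ blocks, and suppose each block holds a path that takes $c(N/m)^2$ backups to follow. Join these paths in random order. A blind order does not know which block is currently useful, so only about one backup in $m$ should land there. The total would then be $m\cdot m\cdot c(N/m)^2=cN^2$, with the same $c$.

There are two obstacles. First, the blocks must be joined without crossings and with almost no loss of area. Second, the estimate is off by a factor of two. An order that finishes one block at a time, cyclically, advances through about two blocks of a random permutation per cycle. (Random orders speed up Bellman–Ford for a similar reason [2].) Our recursion has about $\log\log N$ levels, so we cannot afford this loss. The cyclic strategy, however, has to know the size of the blocks. We therefore choose that size at random.

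### 4.1 Scales and Blocks

Let $N_0$ be a sufficiently large absolute constant. Consider a balanced rectangle with $a$ rows, $b\ge a$ columns and $N>N_0$ cells. Put $\lambda(N)=(\ln N)^{-1/14}$, and let $q$ be the largest odd integer not exceeding $1/\lambda(N)$. Define
$$J=\left\lfloor\frac{\ln a}{24\ln q}\right\rfloor,\qquad m_j=q^{3j},\qquad M=m_{2J}.$$
Since $\ln a\ge\frac13\ln N\ge q^{14}/3$ and $N_0$ is large,
$$J\ge q^{13},\qquad \frac1q\le2\lambda(N),\qquad N^{1/24}\le a^{1/8}\le m_j\le a^{1/4}\quad(J<j\le2J).\tag{1}$$

Let $b_0=M\lfloor b/M\rfloor$. For $J\le j\le2J$, divide the first $b_0$ columns into $m_j$ equal vertical *strips of scale $j$*, and add the leftover columns to the last strip. These partitions are nested.

Now let $J<j\le2J$ and $m=m_j$. The *block* of a strip is obtained by discarding any leftover columns and then a margin of width $m$ on all four sides. Its sides are $a-2m$ and $b_0/m-2m$. The first is at least $a/2$, and the second lies between $a^{3/4}/2$ and $a^{15/8}$. Hence the block is balanced. Its area $N'$ is at least $(1-5a^{-1/2})N/m$ and at most $N/m$, so
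$$N'\ge\Bigl(1-\frac1q\Bigr)\frac Nm,\qquad N^{1/2}\le N'\le N^{23/24}.\tag{2}$$

### 4.2 Joining the Blocks

A *traverse* of a rectangle is a simple path in it from the lower left cell to the upper right cell.

**LEMMA 1.** *Let $\pi$ be a permutation of the $m$ blocks of one scale. Let $P_k$ be a traverse of block $\pi(k)$ for odd $k$, and a traverse run backward for even $k$. Then some traverse of the whole rectangle has $P_1,\dots,P_m$ as subpaths, in this order.*

PROOF. We draw $m$ disjoint *lanes* from the left side to the right side. Lane $i$ starts in row $i$ of the first column and ends in row $a-m+i$ of the last column. Within the columns of block $\pi(k)$, lane $i$ follows row $i$ if $i<k$, the cells of $P_k$ if $i=k$, and row $a-m+i$ if $i>k$.

It remains to cross the gaps between and beside the blocks. Each gap has at least $m$ columns. The lanes enter it in rows $y_1<\dots<y_m$ and must leave it in rows $y'_1<\dots<y'_m$. Let lane $i$ move horizontally except in one column of the gap. It rises in column $m+1-i$ if $y_i'\ge y_i$, and otherwise it falls in column $i$.

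Compare lanes $i$ and $i+1$. If both rise, the upper one moves in an earlier column. If both fall, the lower one does. If they move in opposite directions, they use disjoint ranges of rows. So lane $i$ is strictly below lane $i+1$ in every column of the gap, and all lanes are disjoint.

Run the odd lanes from left to right and the even lanes from right to left. The end of each lane is adjacent to the start of the next. Since $m$ is odd, the resulting path ends in the upper right cell. □

**Algorithm 1** Random traverse of a balanced rectangle

1. If $N\le N_0$, return any fixed traverse.
2. Orient the rectangle so that $a\le b$, transposing if needed.
3. Choose $j$ uniformly from $\{J+1,\dots,2J\}$, and put $m=m_j$.
4. Choose a uniform permutation $\pi$ of the blocks of scale $j$.
5. For each $k$, independently run this algorithm on block $\pi(k)$ to obtain $P_k$. For even $k$, rotate the result by $180^\circ$ within its block.
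6. Join $P_1,\dots,P_m$ by Lemma 1.

## 5. HARDNESS OF THE PATH

Call a balanced rectangle *$(c,p)$-hard* if every fixed sequence of fewer than $cN^2$ of its cells contains the output of Algorithm 1 with probability at most $p$. We prove hardness in two parts. The first shows that, at most scales, a fixed sequence makes a random strip wait almost as long as perfectly even service would. The second turns this into an inductive step.

### 5.1 Waiting Times

Let $N>N_0$, and fix an infinite sequence of cells and a number $Z>0$. Let the $u$-th entry occupy the time interval $[(u-1)/Z,\,u/Z)$. For a strip $S$ and a time interval $I$, let $\mu(S,I)$ be the amount of time in $I$ occupied by cells of $S$.

At a scale with $m$ strips, define
$$W(S,t)=\inf\{v\ge0:\mu(S,[t,t+v])\ge m^{-2}\},\qquad f(S,t)=\min\{mW(S,t),\,q\}.$$
Let $g(t)$ be the average of $f(S,t)$ over the $m$ strips. Perfectly even service would give $g(t)=1$. Divide $[0,1)$ into $m/q$ half-open *slots* of length $q/m$.

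**LEMMA 2.** *At every scale, $g(t)\ge1/2$ for all $t$. For all but at most $J/q$ of the scales $j\in\{J+1,\dots,2J\}$, we also have $g(t)\ge1-4/q$ for all $t\in[0,1)$ outside a set of at most $2m/q^2$ bad slots, where $m=m_j$.*

PROOF. The strips are disjoint, so the $k$-th smallest of the numbers $W(S,t)$ is at least $k/m^2$. The corresponding value of $f$ is at least $k/m$. Averaging gives $g(t)\ge1/2$.

*Choosing the scales.* For $J\le j\le 2J$, divide $[0,1)$ into *$j$-windows* of length $1/(qm_j)$. A *$j$-box* is a product $S\times I$ of a strip of scale $j$ and a $j$-window. Its *density* is $m_j\mu(S,I)/|I|$. For a fixed window, the densities average to $1$ over the strips.

Choose a uniform strip of scale $2J$ and an independent uniform time in $[0,1)$. Let $\rho_j$ be the density of the $j$-box containing them. The density of a box is the average of the densities of its sub-boxes, so the expectation of $\rho_j$ given the $(j-1)$-box is $\rho_{j-1}$.

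For $\varphi(x)=1/(1+x)$ and $x,y\ge0$,
$$\varphi(x)-\varphi(y)-\varphi'(y)(x-y)=\frac{(x-y)^2}{(1+x)(1+y)^2}.$$
Therefore
$$\Delta_j:=E\varphi(\rho_j)-E\varphi(\rho_{j-1})=E\,\frac{(\rho_j-\rho_{j-1})^2}{(1+\rho_j)(1+\rho_{j-1})^2}\ge0.\tag{3}$$
The $\Delta_j$ sum to at most $1$. Hence at most $8q^{11}\le J/q$ scales have $\Delta_j>1/(8q^{11})$. Fix any other scale $j$.

*Choosing the bad slots.* Call a $j$-box a *burst* if $\rho_{j-1}\le q$ and $\rho_j>\rho_{j-1}+1/q$ on it. The fraction in (3) increases with $\rho_j$ when $\rho_j>\rho_{j-1}$. On a burst it is thus at least $q^{-2}/(2q)^3$. It follows that at most a fraction $8q^5\Delta_j\le q^{-6}$ of the $j$-boxes are bursts.

A $(j-1)$-window $I$ has length $q^2/m$. It consists of $q$ slots, and also of $q^3$ $j$-windows. Call a strip $S$ of scale $j$ *irregular in $I$* if $S\times I$ contains a burst. At most a fraction $q^{-3}$ of the pairs $(S,I)$ are irregular. So at most a fraction $1/q$ of the $(j-1)$-windows have more than $m/q^2$ irregular strips.

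Declare bad all slots in these windows, and also the last slot of every $(j-1)$-window. This is at most a fraction $2/q$ of the $m/q$ slots.

*Bounding the wait.* Let $t$ lie in a slot that is not bad, and let $I$ be its $(j-1)$-window. Then $[t,t+q/m]\subseteq I$. Let $y_S$ be the density of the $(j-1)$-box containing $S\times I$. We claim that every strip that is not irregular in $I$ satisfies
$$f(S,t)\ge\frac1{y_S+1/q}-\frac2q.\tag{4}$$
This is immediate if $y_S>q$ or $f(S,t)=q$. Otherwise $W=W(S,t)<q/m$. The interval $[t,t+W]$ is then covered by $j$-windows inside $I$ of total length at most $W+2/(qm)$. In each of them, $S$ has density at most $y_S+1/q$. Thus
$$\frac1{m^2}\le\frac{y_S+1/q}{m}\Bigl(W+\frac2{qm}\Bigr),$$
which gives (4).

For an irregular strip, (4) fails by at most $q$, and these strips form a fraction at most $q^{-2}$. The $y_S$ average to $1$, so Jensen's inequality gives
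$$g(t)\ge\frac1{1+1/q}-\frac2q-\frac1q\ge1-\frac4q.\qquad\square$$

### 5.2 The Quadratic Bound

We use Hoeffding's inequality for sampling without replacement [5]. For a uniform $\nu$-element sample from a list of numbers in $[0,q]$, the sample mean falls more than $\delta$ below the list mean with probability at most $\exp(-2\nu\delta^2/q^2)$.

**LEMMA 3.** *Let $N>N_0$. Suppose the blocks of every scale $J<j\le2J$ are $(c,p)$-hard, with $0<c\le1$ and $p\le1/4$. Then the rectangle is $\bigl(c(1-p-29/q),\,3/q\bigr)$-hard.*

PROOF. Put $Z=c(1-1/q)^2N^2$. Take a sequence with fewer than $c(1-p-29/q)N^2\le(1-p-27/q)Z$ entries. Extend it so that every cell occurs infinitely often, and measure time as in Section 5.1.

Let $t_0=0$, and let $t_k$ be the time at which the leftmost matching of the concatenation $P_1\cdots P_k$ ends. If the original sequence contains the traverse, then $t_m<1-p-27/q$.

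With probability at least $1-1/q$, Algorithm 1 chooses a scale at which the second conclusion of Lemma 2 holds. Condition on such a scale. It suffices to show that $t_m\ge1-p-27/q$ with probability at least $1-2/q$.

*One step.* Let $X_k=\min\{m(t_k-t_{k-1}),q\}$. Let $Y_k$ be its expectation given the history $\pi(1),P_1,\dots,\pi(k-1),P_{k-1}$.

Given this history and $\pi(k)$, the entries after $t_{k-1}$ that lie in block $\pi(k)$ form a fixed sequence. With probability at least $1-p$, matching $P_k$ consumes at least $cN'^2$ of them. By (2), $cN'^2\ge Z/m^2$. In that case $X_k\ge f(S,t_{k-1})$, where $S$ is the strip of block $\pi(k)$. Writing $R_k$ for the set of strips not used before step $k$, we obtain
$$Y_k\ge\frac{1-p}{|R_k|}\sum_{S\in R_k}f(S,t_{k-1}).\tag{5}$$

*Concentration.* Let $K=m-m/q$. For $k\le K$, the set $R_k$ is a uniform subset of fixed size greater than $m/q$. For a fixed $t$, the average of $f(\cdot,t)$ over $R_k$ is therefore at least $g(t)-1/q$, except with probability $\exp(-2m/q^5)$.

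Every $t_{k-1}$ is a multiple of $1/Z$, and $[0,1)$ contains at most $N^2$ such multiples. Take a union bound over all of them and over $k$. By (5), except with probability $N^3\exp(-2m/q^5)$,
$$Y_k\ge(1-p)\bigl(g(t_{k-1})-1/q\bigr)\quad\text{whenever }k\le K\text{ and }t_{k-1}<1.\tag{6}$$

Let $B$ be the set of $k\le K$ for which $t_{k-1}$ lies in a bad slot. Whether $k\in B$ is determined by the history before step $k$. So both sums below are sums of martingale differences, each with variance at most $mq^2$. By Chebyshev's inequality, except with probability $2q^4/m$,
$$\sum_{k\le K}(X_k-Y_k)\ge-\frac mq,\qquad\sum_{k\in B}(X_k-Y_k)\ge-\frac mq.\tag{7}$$
Since $m\ge N^{1/24}$ and $q\le\ln N$, the failure probabilities of (6) and (7) total at most $2/q$.

*Adding up.* Assume (6) and (7). We may also assume $t_m<1$, since otherwise we are done.

Among the steps that start in one slot, all but the last also end in it. Their $X_k$ sum to at most $q$, and the last step adds at most $q$. Hence
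$$\sum_{k\in B}X_k\le2q\cdot\frac{2m}{q^2}=\frac{4m}q.$$
Since $g\ge1/2$, inequality (6) gives $Y_k\ge1/4$ for all $k\le K$. By (7), $|B|\le20m/q$.

At least $m(1-21/q)$ indices $k\le K$ thus lie outside $B$, and each has $Y_k\ge(1-p)(1-5/q)$. Using (7) again,
$$t_m\ge\frac1m\sum_{k\le K}X_k\ge\Bigl(1-\frac{21}q\Bigr)(1-p)\Bigl(1-\frac5q\Bigr)-\frac1q\ge1-p-\frac{27}q.\qquad\square$$

**THEOREM 1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. In any balanced rectangle with $N$ cells, every fixed sequence of fewer than $c_0N^2$ cells contains the random traverse with probability at most $6(\ln N)^{-1/14}$.*

PROOF. Let $C=50000$ and $c_0=e^{-C}N_0^{-2}$. We show by induction on $N$ that the rectangle is $(c_0e^{C\lambda(N)},\,6\lambda(N))$-hard. Note that $\lambda(N)\le1$, because $N\ge4$.

*Base case.* If $N\le N_0$, then $c_0e^{C\lambda(N)}N^2\le1$, so only the empty sequence is short enough.

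*Inductive case.* Let $N>N_0$ and $\lambda=\lambda(N)$. We may assume $\lambda\le1/140$. By (2), every block has $1.003\lambda\le\lambda(N')\le2\lambda$. The blocks are therefore $(c,p)$-hard with $c=c_0e^{1.003C\lambda}\le1$ and $p=12\lambda\le1/4$. By (1),
$$c\,(1-p-29/q)\ge c\,(1-70\lambda)\ge c\,e^{-140\lambda}\ge c_0e^{C\lambda},$$
and $3/q\le6\lambda$. Lemma 3 completes the induction. □

## 6. COMPLEXITY

We now return to the $n\times n$ gridworld.

### 6.1 The Horizon Order

Let $h_k$ be the set of cells from which some walk first reaches $z$ after exactly $k$ moves. The *horizon order* lists $h_1,h_2,\dots$ in turn. It is blind.

**LEMMA 4.** *The horizon order gives every $L$-near state its exact value within $L\min\{N,(L+1)^2\}$ backups. So does RVI (Algorithm 1 of [15]) with precision $\varepsilon=0$, which is equivalent to a pruned run of this order.*

PROOF. A state with an optimal path of $k$ moves lies in $h_k$. By induction on $k$, it is exact once $h_k$ has been backed up. The cells of $h_k$ have distance at most $k$ from $z$, of the same parity as $k$. Hence $|h_k|\le\min\{N,(k+1)^2\}$.

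By parity, no two cells of $h_k$ are adjacent, so the order within a horizon is immaterial. In horizon $k$, RVI backs up a subset of $h_k$. The first backup of a state changes its value, so RVI first reaches each state in the horizon equal to its distance from $z$. A state of $h_k$ that RVI omits has therefore been backed up before, and none of its neighbors has changed since. Its backup would have no effect. □

### 6.2 The Hard Gridworlds

Let $L_0\le L\le N$, where $L_0$ is a large absolute constant. Put
$$n'=\lfloor\min\{n,L\}/4\rfloor,\qquad w=\lfloor\sqrt L/40\rfloor,\qquad\kappa=\lfloor n'/(w+1)\rfloor.$$
Since $\sqrt L\le\min\{n,L\}$, we have $\kappa\ge5$. After reflections, we may take $z=(0,0)$ and assume that the board contains $[0,n']^2$.

In the square $[0,\kappa(w+1)]^2$, call the rows and columns with index divisible by $w+1$ *streets*. The other cells form $\kappa^2$ *rooms* of size $w\times w$.

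Choose a room $Q$ uniformly. Let $P=(x_0,x_1,\dots,x_\ell)$ start at $x_0=z$, follow the bottom street, and climb the street on the left of $Q$. It enters $Q$ at the lower left cell and finishes with a random traverse of $Q$ from Algorithm 1. Then $\ell\le2n'+w^2\le L$.

Let $x^+$ be the street cell to the right of $x_\ell$. Let $A$ be the connected component of $x^+$ after $P$ and $Q$ are deleted from the board. It contains the street on the right of $Q$, and hence the top street. It also contains every room other than $Q$. Indeed, the rooms above and below $Q$ touch the first of these streets, and all other rooms reach the second by moving straight up.

The following moves are *free*:

- the moves $x_i\to x_{i-1}$;
- the move $x^+\to x_\ell$;
- all moves between two cells of $A$.

Free moves have penalty $\chi=0$, and all other moves have penalty $\chi=1$. Write $H=1/(1-\gamma)$. The reward of a move is $2-\chi$, plus a bonus of $\gamma(2H+\frac12)$ if it enters $z$.

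Define the *deficit* $D(s)=2H-V(s)$ for $s\ne z$, and put $D(z)=-\frac12$. A backup becomes
$$D(s)\leftarrow\min_{s'}\bigl(\chi(s,s')+\gamma D(s')\bigr).\tag{8}$$
Deficits of non-terminal states start at $2H$ and never increase. Let $D^*$ denote the optimal deficit.

**LEMMA 5.** *All optimal paths end at $z$, the state $x_\ell$ is $L$-near, and $D^*<0$ on $A\cup P$. If $u$ backups have been executed and their sequence does not contain $(x_1,\dots,x_\ell)$, then*
$$D(x_\ell)\ge\gamma^L/2\qquad\text{and}\qquad D(s)\ge\gamma^u/2\quad\text{for all }s\in A.$$

PROOF. The deficit of a trajectory is its discounted total penalty, minus $\gamma^k/2$ if it terminates after $k$ moves. A non-terminating trajectory thus has nonnegative deficit.

Every cell of $A\cup P$ has a free route to $z$. So $D^*<0$ there, and an optimal path that meets $A\cup P$ terminates. A trajectory that avoids $A\cup P$ forever has deficit $H$, which is worse than any terminating trajectory. Hence all optimal paths terminate.

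A trajectory whose first penalty follows $i$ free moves has deficit at least $\gamma^i/2>0$. The only free trajectory from $x_\ell$ is $P$ reversed. It is therefore optimal, and $x_\ell$ is $L$-near.

For the last claim, let $s\in A\cup\{x_\ell\}$ and unwind (8) through the executed backups. This gives a walk $s=s_0,\dots,s_k$ such that the executed sequence contains $(s_{k-1},\dots,s_0)$ and
$$D(s)=\sum_{i<k}\gamma^i\chi(s_i,s_{i+1})+\gamma^kD_0(s_k),$$
where $D_0$ is the initial deficit.

Let $i$ be the number of free moves with which the walk begins. If a penalty follows, then $D(s)\ge\gamma^i/2$. Otherwise the walk does not end at $z$, because a free walk from $s$ to $z$ finishes with $P$ reversed. In that case $D(s)=2H\gamma^i\ge\gamma^i/2$. Finally, $i\le u$ always, and $i\le\ell\le L$ when $s=x_\ell$. □

**THEOREM 2.** *There are absolute constants $c_1>0$ and $L_0$ such that the following holds for $L_0\le L\le N$, any terminal cell, and $1-1/(2L)\le\gamma<1$. For every blind order, with probability at least $9/10$ over the gridworld above and the order's random bits:*

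*(a) the plain run has cost at least $c_1L\min\{N,L^2\}$;*

*(b) if $\gamma\ge1-1/N^2$, every pruned run has cost at least $c_1L\min\{N,L^2\}$.*

*By Lemma 4, both bounds are tight up to the constant.*

PROOF. Fix the order's random bits, and call the resulting sequence $\sigma$. Since $\gamma^L\ge1/2$, Lemma 5 shows that $x_\ell$ has error greater than $1/4$ until the processed prefix of $\sigma$ contains the traverse of $Q$. This holds with or without pruning.

Call an entry of $\sigma$ at a room cell $s$ *fresh* if it is the first entry of $s$, or if a neighbor of $s$ in the same room has occurred since the previous entry of $s$. The leftmost matching of a path inside a room uses only fresh entries.

Let $T=\lceil c_0w^4\rceil$. For each room $R$, let $\tau_R$ be the position in $\sigma$ of its $T$-th fresh entry, or $\infty$ if there is none. These positions depend only on $\sigma$. Rank the rooms by increasing $\tau_R$, breaking ties in a fixed way, and let $\kappa'=\lfloor\kappa^2/20\rfloor\ge1$.

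Each of the following events has probability at least $19/20$:

- $Q$ is not among the first $\kappa'$ rooms.
- The entries before position $\tau_Q$ do not contain the traverse of $Q$.

The first bound holds because $Q$ is uniform. For the second, condition on $Q$ and apply Theorem 1 to its at most $T-1$ fresh entries before $\tau_Q$, taking $L_0$ large.

Assume both events. If $\tau_Q=\infty$, every run has infinite cost. Otherwise no run finishes before position $\tau_Q$, and at least $\kappa'T$ fresh entries of rooms other than $Q$ precede that position. Since
$$\kappa'T=\Omega(\kappa^2w^4)=\Omega(n'^2L)=\Omega(L\min\{N,L^2\}),$$
this proves (a).

For (b), suppose that a pruned run executes fewer than $\kappa'T$ backups before position $\tau_Q$. We have $\kappa'T\le\kappa^2w^4/20\le N^2/2$, so $\gamma^{\kappa'T}\ge1/2$. By Lemma 5, $D\ge1/4$ on $A$ throughout this period. We show by induction on position that every fresh entry outside $Q$ in this period is executed. That contradicts the assumed count.

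Consider such an entry, at a cell $s$. If it is the first entry of $s$, a free move within the room would lower $D(s)$ from $2H$ to at most $2H\gamma$. The change is at least $2$, so the entry cannot be skipped.

Otherwise let $\delta\ge1/4$ be the deficit of $s$, which has been constant since its previous entry. Some neighbor $s'$ in the room has occurred since then. Its first such occurrence is fresh, and so was executed. Hence $D(s')\le\gamma\delta$ now, and backing up $s$ would give $D(s)\le\gamma^2\delta$. The change is at least $(1-\gamma^2)\delta\ge(1-\gamma)/4$, so this entry cannot be skipped either. □

### 6.3 Non-adaptive Shortest Paths

In Eppstein's model [4], distance labels start at $0$ for the source and at $\infty$ elsewhere. The algorithm relaxes a possibly random sequence of directed edges, chosen without knowledge of the weights.

**COROLLARY 1.** *Let $d,n\ge2$. Consider the $d$-dimensional grid with $N=n^d$ vertices, edges in both directions, and the source at a corner. There is a distribution on edge weights in $\{0,1\}$ under which every non-adaptive algorithm with fewer than $c_0N^2-1$ relaxations computes all distances with probability at most $6(\ln N)^{-1/14}$.*

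PROOF. The grid is a product of two grids, of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Each has a Hamiltonian path starting at a corner. The product of these paths is a spanning balanced rectangle, which we may take to have the source as its lower left cell.

Give weight $0$ to the forward edges of its random traverse, and weight $1$ to all other edges. The last vertex of the traverse gets its correct label only if the zero edges are relaxed in order. In that case the source, followed by the heads of the relaxed edges, is a sequence containing the traverse. Apply Theorem 1. □

For fixed $d$, Bellman–Ford uses $O(N^2)$ relaxations, so this bound is tight.

## 7. ANALYSIS

Theorem 2 lets us weigh the three sources of savings identified in [15], in the worst case over rewards.

**States beyond the horizon.** Value iteration performs $NL$ backups in $L$ sweeps. When $L<\sqrt N$, RVI saves a factor of order $N/L^2$ by staying near the terminal state. For $\gamma\ge1-1/(2L)$, no blind order guarantees more.

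**Ordering.** When $L\ge\sqrt N$ and $\gamma\ge1-1/(2L)$, no blind order saves more than a constant factor. This holds although the world is deterministic, has degree four and has a terminal state. A speedup proportional to the radius thus needs an assumption on the rewards. Allowing two reward levels for non-terminal moves, with a terminal bonus, already rules it out.

**Stopping propagation.** For $\gamma\ge1-1/N^2$, pruning does not change the answer. While the correct value makes its way through one room, the other rooms keep improving values that will later be overwritten. This argument uses discounting. It does not bound the number of *successful* relaxations in an undiscounted shortest path problem.

The hard gridworlds are easy for a method that reads values. Along any optimal move $s\to s'$ we have $D^*(s)>D^*(s')$. For a free move this follows from $D^*(s')<0$, and for a penalized move from $D^*(s')<H$. Now repeatedly settle the state with the smallest deficit computed from already settled neighbors, as in Dijkstra's algorithm. An unsettled state of smallest $D^*$ always has its optimal successor settled, so each newly settled value is exact. Each move is evaluated at most once. For $L=N$, value-based prioritization therefore beats every blind order by a factor $\Omega(N)$ in evaluations on these instances.

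## 8. CONCLUSION

On deterministic gridworlds with $\gamma\ge1-1/(2L)$, the horizon order is worst-case optimal among blind orders up to a constant factor, for every grid size and every large horizon $L\le N$. The reason is that a simple path in the grid can be as hard to anticipate as one in any graph of bounded degree.

Our constant is extremely small, so the bounds are asymptotic and say little about boards of practical size. The sharp constant is known for sequences containing all permutations [8], and finding it for the grid remains open. We also leave open whether Theorem 2(b) holds for $\gamma=1-\Theta(1/L)$, and how much an algorithm can gain by using observed changes to reorder its backups rather than only to skip them.
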